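# On the Failure Probability of Gradient Descent in Wasserstein Distance Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

With an optimal discriminator, training a Wasserstein GAN amounts to gradient descent on the 1-Wasserstein distance. For a mixture of $n$ modes in $\mathbb R^m$ with radius $r$ and separation $\delta$, Li, Zhang and Farnia (2024) proved that a randomly initialized run fails with probability at most $C_{m,n}r/\delta$, where $C_{m,n}$ has order $4^m\sqrt m\,(n!)^2$. Under the same assumptions, we reduce this coefficient to $O(n^2\sqrt m\log^{3/2}n)$. We then determine the worst-case coefficient as $r\to0$: it is $n^2+n\sqrt m$, up to a factor $O(\log n)$. The lower bound comes from suboptimal local minima of the Wasserstein distance, which exist at arbitrarily large separation and attract gradient descent with positive probability. We also extend the polynomial guarantee to smooth sub-Gaussian modes, including Gaussian mixtures.

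## 1 INTRODUCTION

Generative adversarial networks (GANs) (Goodfellow et al., 2014) fit a model to data by minimizing a divergence that a discriminator evaluates. Wasserstein GANs (Arjovsky et al., 2017) use the 1-Wasserstein distance, partly in the hope of capturing every mode of the data.

Li et al. (2024, Theorem 1) justified this hope for mixtures of $n$ translates of a distribution supported in a ball of radius $r$ in $\mathbb R^m$. If the means are $\delta$-separated, gradient descent from a uniformly random start recovers all of them except with probability $C_{m,n}r/\delta$. Their proof takes

$$C_{m,n}=6\cdot 2^{2m-1}\sqrt m\,(n!)^2 .$$

The guarantee therefore needs a separation exponential in the dimension and factorial in the number of modes. It excludes Gaussian modes, and it leaves open whether gradient descent ever fails with positive probability.

We address these three points for the same objective, algorithm and initialization. Our contributions are:

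- A failure bound $O(n^2\sqrt m\log^{3/2}n)\,r/\delta$, valid for every $r$ (Theorem 1).
- A smaller coefficient $O(n^2\log n+n\sqrt{m\log n})$ as $r\to0$ (Theorem 2).
- A polynomial guarantee for Gaussian and other unbounded modes (Theorem 3).
- Mixtures on which gradient descent is trapped with probability $\Omega(n^2+n\sqrt m)\,r/\delta$ (Theorem 4), which matches Theorem 2 up to a logarithm.

## 2 RELATED WORK

**Convergence of Transport-based Training.** The closest work is Li et al. (2024), and we know of no later improvement of their bound. We reuse their observation that, when one matching of centers to means is sufficiently cheaper than the others, each center travels straight to its mean. Farnia et al. (2023) study adversarial training for two symmetric Gaussians, and No et al. (2021) exclude spurious stationary points for an infinitely wide generator. Mena (2026) rules out certain many-fit-one stationary points of an entropic transport loss.

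**Other Objectives for Mixture Models.** The likelihood has bad local maxima even for well-separated Gaussians (Jin et al., 2016). Zhang et al. (2026) study the separation required by over-parameterized gradient EM. For the reverse Fisher divergence, Tyurin (2026) shows under logarithmic separation that each center approaches the mean nearest to its random starting point. This need not cover all modes.

**Isolation and Boundary Estimates.** Conditioning on all coordinates but one to isolate an optimum is due to Mulmuley et al. (1987); see Beier and Vöcking (2004) for a continuous version. The harmonic weights in Lemma 9 come from multiple testing (Hommel, 1983; Benjamini and Yekutieli, 2001). Coarea estimates on cell boundaries are standard in semi-discrete transport (Bansil and Kitagawa, 2020). Our Lemma 7 is a dimension-explicit estimate for curved cells, in the spirit of the Gaussian perimeter bounds of Nazarov (2003). Its proof uses the farthest-first ordering of Gonzalez (1985).

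## 3 PRELIMINARIES

### 3.1 Mixture Model and Wasserstein Distance

Throughout, $m\ge3$, $n\ge2$, and $c,C$ denote positive absolute constants. Let $B_R^m$ be the closed ball of radius $R$ about the origin. Fix means $\mu_1,\dots,\mu_n\in B_R^m$ with $\delta=\min_{i\ne k}\|\mu_i-\mu_k\|>0$. For a distribution $p$ with a finite first moment and centers $\nu=(\nu_1,\dots,\nu_n)$, put

$$P=\frac1n\sum_i p(\cdot-\mu_i),\qquad Q_\nu=\frac1n\sum_j p(\cdot-\nu_j),\qquad F(\nu)=nW_1(P,Q_\nu).$$

Here $W_1(P,Q)$ is the minimum of $\mathbb E\|Y-X\|$ over couplings of $X\sim P$ and $Y\sim Q$. By Kantorovich–Rubinstein duality, it is also the maximum of $\mathbb Ef(Y)-\mathbb Ef(X)$ over 1-Lipschitz functions $f$ (Villani, 2003).

### 3.2 Gradient Descent

The initial centers $\nu_j^0$ are independent and uniform on $B_R^m$. Gradient descent on $W_1$ with learning rates $\alpha^{(t)}$ is

$$\nu^{t+1}=\nu^t-\eta_tg^t,\qquad \eta_t=\alpha^{(t)}/n,\qquad g^t\in\partial F(\nu^t).$$

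The Clarke subdifferential $\partial F$ is the convex hull of limits of nearby gradients. Each block $g_j^t$ has norm at most one.

A schedule is *$r$-admissible* if $0<\eta_t\le r$ and $\sum_t\eta_t=\infty$. A run *succeeds* if there is a permutation $\sigma$ such that, whenever $\eta_t\le\epsilon$ for all large $t$,

$$\max_j\|\nu_j^t-\mu_{\sigma(j)}\|\le\epsilon\quad\text{for all large }t. \tag{1}$$

This covers both conclusions of Li et al. (2024): accuracy $\alpha/n$ for a constant learning rate, and convergence for vanishing rates. Let $\mathrm{Fail}(r,p)$ be the outer probability of the set of initial points from which some run with an $r$-admissible schedule does not succeed.

## 4 THEORETICAL RESULTS ON GLOBAL CONVERGENCE

We first show that polynomial separation suffices.

**Theorem 1.** *If $p$ is supported in $B_r^m$, then*

$$\mathrm{Fail}(r,p)\le Cn^2\sqrt m\,(\log n)^{3/2}\,\frac r\delta. \tag{2}$$

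*Outside an event of at most this probability, a constant step $\eta\le r$ achieves accuracy $\eta$ for all $t\ge2R/\eta$. If the means are also independent and uniform on $B_R^m$, the failure probability is at most $Cn^{2+2/m}\sqrt m\,(\log n)^{3/2}\,r/R$.*

*Proof.* See Appendix A.1. □

The proof counts every near-tie between matchings as a failure. Gradient descent in fact escapes from many near-ties, which gives a better coefficient for narrow modes.

**Theorem 2.** *For every fixed $R$ and $\mu_1,\dots,\mu_n$,*

$$\limsup_{r\to0}\ \frac\delta r\sup_{\operatorname{supp}p\subseteq B_r^m}\mathrm{Fail}(r,p)\le C\big(n^2\log n+n\sqrt{m\log n}\big). \tag{3}$$

*Proof.* See Appendix A.2. □

For smooth modes, the radius can be replaced by the width of one-dimensional projections.

**Theorem 3.** *Let $p$ be a density and $Z\sim p$. Suppose that, for some $s>0$ and $L\ge1/s$,*

$$\mathbb P(|e\cdot Z|>t)\le2e^{-t^2/(2s^2)},\qquad \int|p(z+h)-p(z)|\,dz\le L\|h\|$$

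*for all unit vectors $e$, all $t>0$ and all $h$. Set $r=C_0s\sqrt{\log(n(1+LR))}$, where $C_0$ is a large absolute constant. Outside an event whose probability is bounded as in (2), every run with an $r$-admissible schedule satisfies (1) with accuracy $5\epsilon$ in place of $\epsilon$. In particular, it converges to a global minimum if $\eta_t\to0$.*

*Proof.* See Appendix A.3. □

For $p=N(0,s^2I)$ one can take $L=1/s$. Up to logarithms, the required separation is then $n^2$ times the typical radius $s\sqrt m$ of a mode.

## 5 THEORETICAL RESULTS ON SUBOPTIMAL LOCAL MINIMA

If a mode consists of two separate pieces, a center can send one piece to each of two means. The next theorem shows that two centers can keep this split forever.

**Theorem 4.** *For every $m\ge3$ and $n\ge2$, there are $R$, means with $\delta=1$, and densities $p_r$ supported in $B_r^m$ with the following property. For all sufficiently small $r$ and every $r^2$-admissible schedule, with probability at least*

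$$c\,(n^2+n\sqrt m)\,r,$$

*two centers converge to points at distance at least $1/4$ from every mean. These two points, together with $n-2$ of the means, form a local minimum of $W_1(P,Q_\nu)$ with value $(1+o(1))/n$.*

*Proof.* See Appendix A.4. □

**Corollary 5.** *Let $C^*_{m,n}$ be the supremum of the left side of (3) over $R$ and the means. Then*

$$c\,(n^2+n\sqrt m)\le C^*_{m,n}\le C\,(n^2+n\sqrt m)\log n .$$

*Moreover, no bound $\mathrm{Fail}\le Cn^am^b(r/\delta)^d$ holds in general if $a<2$, $b<1/2$, or $d>1$.*

*Proof.* The first claim combines Theorems 2 and 4. Theorem 4 excludes $d>1$, and for $d=1$ it excludes $a<2$ and $b<1/2$ by letting $n$ or $m$ grow with the other fixed. We assert the second claim only for such bounds, that is, for $d\ge1$. □

## 6 CONCLUSION

Randomly initialized Wasserstein distance minimization recovers all modes under polynomial separation, for both bounded and Gaussian modes. It can nevertheless be trapped, and we have determined the worst-case probability of this event to first order in $r$, up to a factor $O(\log n)$. For a bound uniform in $r$, a gap remains between $n^2+n\sqrt m$ and the coefficient in (2). Our traps use modes with disconnected support, so almost sure convergence for well-separated Gaussians also remains open.

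## A Proofs

Write $D_i(x)=\|x-\mu_i\|$ and $u_i(x)=(x-\mu_i)/D_i(x)$, taking any unit vector when $x=\mu_i$. Put $u_{ji}=u_i(\nu_j)$. The cost of a permutation is $c_\sigma(\nu)=\sum_jD_{\sigma(j)}(\nu_j)$. We say that $\nu$ has *margin $\gamma$ at $\sigma$* if

$$c_\tau(\nu)-c_\sigma(\nu)>\gamma\,|\{j:\tau(j)\ne\sigma(j)\}|\qquad\text{for all }\tau\ne\sigma .$$

This is an open condition. We use two standard facts. First, $\sqrt m/3\le|B_1^{m-1}|/|B_1^m|\le\sqrt m$. Second, $\mathbb E\max_{i\le n}(a_i\cdot\Theta)^2\le C(\log n)/m$ if $\|a_i\|\le1$ and $\Theta$ is uniform on the unit sphere.

### A.1 Proof of Theorem 1

Any coupling can be written as $X=\mu_I+Z$, $Y=\nu_J+Z'$, where each of $(I,Z)$ and $(J,Z')$ has law $\mathrm{Unif}\{1,\dots,n\}\otimes p$. By the Birkhoff–von Neumann theorem, the matrix $n\mathbb P(J=j,I=i)$ is a convex combination of permutation matrices, with weights $\lambda_\pi$. We have $\|Y-X\|\ge u_{JI}\cdot(Y-X)$ and $\mathbb E[u_{JJ}\cdot Z']=\mathbb E[u_{II}\cdot Z]$. Hence

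$$n\mathbb E\|Y-X\|\ge\sum_\pi\lambda_\pi c_\pi+n\mathbb E\big[(u_{JI}-u_{JJ})\cdot Z'-(u_{JI}-u_{II})\cdot Z\big]. \tag{4}$$

The bracket vanishes when $I=J$. Translating whole modes also shows that $F\le c_\sigma$ for every $\sigma$.

The first lemma adapts Lemmas 4 and 5 of Li et al. (2024) to our margin, which charges only the indices that a competing permutation changes.

**Lemma 6.** *Let $p$ be supported in $B_r^m$. If $\nu$ has margin $4r$ at $\sigma$, then $F=c_\sigma$ near $\nu$. If $\nu^0$ has margin $6r$, every run from $\nu^0$ with an $r$-admissible schedule succeeds.*

*Proof.* Relabel so that $\sigma=\mathrm{id}$. The bracket in (4) has absolute value at most $4r$, and $n\mathbb P(I\ne J)=\sum_\pi\lambda_\pi|\{j:\pi(j)\ne j\}|$. This proves the first claim.

Define the detour $e_j(z)=\|z-\nu_j^0\|+D_j(z)-D_j(\nu_j^0)$. The triangle inequality gives

$$D_i(z)-D_j(z)\ge D_i(\nu_j^0)-D_j(\nu_j^0)-e_j(z). \tag{5}$$

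On the union of the segment $[\nu_j^0,\mu_j]$ and the ball $\mu_j+B_r^m$, the detour is at most $2r$. While all centers lie in these sets, margin $4r$ persists. Each center then moves by $\eta_t$ toward its mean, or by at most $\eta_t$ if it is already there. It therefore stays in its set, and

$$D_j(\nu_j^{t+1})\le\max\{D_j(\nu_j^t)-\eta_t,\ \eta_t\}. \tag{6}$$

Since $\sum_t\eta_t=\infty$, this implies (1). □

In the rest of A.1 and in A.2, scale so that $R=1$, and write $B=B_1^m$. Given weights $w\in\mathbb R^n$, let $V_i$ be the set of points of $B$ at which $i$ minimizes $D_i+w_i$. Call $\Sigma_{ik}=V_i\cap V_k$ a *wall*, and let $\Sigma$ be the union of the walls. On $\Sigma_{ik}$ put $\vartheta=\|u_i-u_k\|$. Let $A$ be surface measure divided by $|B|$.

Lines through two means are $A$-null because $m\ge3$. Off these lines the unit vectors $u_i$ are distinct, so no three are collinear. Thus the walls are pieces of smooth hypersurfaces, and their overlaps are $A$-null.

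**Lemma 7.** *Let $\chi:B\to[0,4]$ be 4-Lipschitz, and put $\|\chi\|_2=(\mathbb E\chi(\Theta)^2)^{1/2}$. For all weights,*

$$A(\Sigma)\le\frac C\delta\big(n+\sqrt{m\log n}\big),\qquad \int_\Sigma\frac\chi\vartheta\,dA\le\frac{Cn}\delta\big(1+\sqrt{m\log n}\,\|\chi\|_2\big).$$

*Proof.* Let $a_{ik}=\|\mu_i-\mu_k\|$. A wall with $|w_i-w_k|\ge a_{ik}$ lies on a line and can be ignored. For the others, put $s_{ik}=(1-(w_i-w_k)^2/a_{ik}^2)^{1/2}$. On $\Sigma_{ik}$, the law of cosines gives

$$\sqrt{D_iD_k}\,\vartheta=a_{ik}s_{ik},\qquad\text{so}\qquad \frac1\vartheta\le\frac2{\delta s_{ik}}. \tag{7}$$

Call the wall *thin* if $s_{ik}\le1/4$, and *thick* otherwise.

*Thin walls.* Fix $i$ and consider its thin walls with $w_i>w_k$. Each region $K_k=\{D_k-D_i\ge w_i-w_k\}$ is convex and bounded by one sheet of a hyperboloid. It lies in the asymptotic cone, which has apex $(\mu_i+\mu_k)/2$ and half-angle $\arcsin s_{ik}$.

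The walls under consideration lie on the boundary of the convex set $B\cap\bigcap_kK_k$. With $s=\min_ks_{ik}$, this set lies in a cylinder of length $2$ and radius $2s$. Surface area is monotone under inclusion of convex sets, so

$$\sum_k\frac{A(\Sigma_{ik})}{s_{ik}}\le\frac{2m|B_1^{m-1}|(2s)^{m-2}}{s|B|}\le4m^{3/2}2^{-(m-3)}\le C .$$

Summing over $i$ and using $\delta\le2$, the thin walls contribute at most $Cn/\delta$ to each claimed bound.

*Thick walls.* Put $E=1+\sqrt{m\log n}\,\|\chi\|_2$. Let $T$ index the means within distance $\rho$ of a point $o$. Form the cells using only these means, which can only enlarge the walls between them. Apply the divergence theorem to the field $\chi(x)(o-\mu_i)$ on cell $i$, and sum over $i\in T$.

The outer normal of cell $i$ on its wall with cell $k$ is $(u_i-u_k)/\vartheta$. Since $\mu_k-\mu_i=D_iu_i-D_ku_k$, the combined flux density on that wall is

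$$\chi\,\frac{(\mu_k-\mu_i)\cdot(u_i-u_k)}\vartheta=\chi\,\frac{D_i+D_k}2\,\vartheta\ge\chi\,a_{ik}s_{ik}.$$

The divergence is at most $4\rho$, and $A(\partial B)=m$. By Cauchy–Schwarz,

$$\sum_{i<k\text{ in }T}a_{ik}s_{ik}\int_{\Sigma_{ik}}\chi\,dA\le4\rho+m\,\mathbb E\Big[\chi(\Theta)\max_{i\in T}|(\mu_i-o)\cdot\Theta|\Big]\le C\rho E. \tag{8}$$

Taking $\chi=1$, $o=0$ and $\rho=1$ completes the first bound.

For the second, order the means so that each $\mu_q$ is farthest from its predecessors among the remaining means. Call this distance $\rho_q$, so that $\infty=\rho_1\ge\rho_2\ge\dots\ge\rho_n$.

Fix a pair $i,k$ and put $a=a_{ik}$. Every mean is within $a/4$ of the initial segment $\{\mu_q:\rho_q\ge a/4\}$. Thus $\mu_i$ and $\mu_k$ are within $a/4$ of two distinct members of this segment. The later of the two, $\mu_q$, satisfies $a/4\le\rho_q\le3a/2$, and both $\mu_i$ and $\mu_k$ lie within $5\rho_q$ of it. Assign the pair to $q$.

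Thick walls assigned to $q$ have $a_{ik}s_{ik}\ge\rho_q/6$. By (8) with $o=\mu_q$ and $\rho=5\rho_q$, the integral of $\chi$ over them is at most $CE$. Sum over $q$ and use $1/\vartheta\le8/\delta$. □

**Lemma 8.** *Let $x$ be uniform on $B$. For any weights, the two smallest values of $D_i(x)+w_i$ differ by at most $\epsilon$ with probability at most $K\epsilon$, where $K=Cn\sqrt{m\log n}/\delta$.*

*Proof.* For a nonempty proper subset $T$ of the indices, let

$$\psi_T=\min_{i\in T}(D_i+w_i)-\min_{i\notin T}(D_i+w_i).$$

Its gradient is nonzero almost everywhere. The level set $\{\psi_T=t\}$ consists of walls for the weights $w-t\mathbf 1_T$, and $\|\nabla\psi_T\|=\vartheta$ almost everywhere on them. The coarea formula and Lemma 7 with $\chi=1$ give

$$\mathbb P(|\psi_T|\le\epsilon)\le Cn\sqrt{m\log n}\,\epsilon/\delta .$$

A uniformly random subset $T$ separates the two best indices with probability $1/2$, and in that case $|\psi_T|$ equals their difference. Averaging over $T$ proves the lemma. □

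**Lemma 9.** *The probability that $\nu^0$ has margin $\gamma$ at no permutation is at most $nK\gamma(1+\log n)$.*

*Proof.* Fix $j$ and condition on the other centers. Let $w_i$ be the optimal cost of matching them to the means other than $\mu_i$. Then $D_i(\nu_j^0)+w_i$ is the least cost of a permutation sending $j$ to $i$. Let $\Delta_j$ be the difference between the two smallest of these numbers. Lemma 8 gives $\mathbb P(\Delta_j\le\epsilon)\le K\epsilon$.

Let $\sigma$ be optimal. If its margin fails, some $\tau$ differs from it at $k$ indices and has $c_\tau-c_\sigma\le k\gamma$. Each of these indices has $\Delta_j\le k\gamma$.

Define $\varphi(t)=1/\max\{1,\lceil t/\gamma\rceil\}$ for $t\le n\gamma$, and $\varphi(t)=0$ otherwise. Failure of the margin then implies $\sum_j\varphi(\Delta_j)\ge1$. Summation by parts gives

$$\mathbb E\varphi(\Delta_j)\le\sum_{k=1}^{n-1}\Big(\frac1k-\frac1{k+1}\Big)Kk\gamma+K\gamma\le K\gamma(1+\log n).$$

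Markov's inequality finishes the proof. □

Lemmas 6 and 9 give (2), and (6) gives the iteration count. For random means, $\mathbb P(\delta\le t)\le n^2t^m$. Hence

$$\mathbb E[1/\delta]\le\int_0^\infty\min\{1,n^2t^{-m}\}\,dt\le\tfrac32n^{2/m},$$

which proves the last assertion. □

### A.2 Proof of Theorem 2

In this proof, $O(\cdot)$ may depend on $m$, $n$, the means and the parameter $\varepsilon$ below, but not on $p$ or the schedule. Let $\sigma,\tau$ be the cheapest and second cheapest permutations at $\nu^0$, and let $\Gamma=c_\tau-c_\sigma$. By Lemma 6, failure requires $\Gamma(\nu^0)\le6nr$.

**Step 1: degenerate near-ties.** Let $\mathcal K\subset B^n$ be the compact set on which every center is at distance at least $\varepsilon$ from every line through two means.

Suppose that $\nu_j^0$ is closer than $\varepsilon$ to such a line. Any two distinct permutations differ at some index $j'\ne j$. Condition on all centers but $j'$ and apply Lemma 8 with two means. A union bound shows that near-ties outside $\mathcal K$ have probability at most $C'\varepsilon r$, with $C'$ independent of $\varepsilon$ and $r$.

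Near $\mathcal K$, the gradients $\nabla c_\pi$ are distinct and all have norm $\sqrt n$, so no three are collinear. For any three permutations, the map $(c_\tau-c_\sigma,c_\pi-c_\sigma)$ is therefore a submersion there. By compactness, near-ties in $\mathcal K$ with a third permutation within $2\sqrt r$ of the optimum have probability $O(r^{3/2})$. We discard both kinds of near-tie.

**Step 2: escape.** Define

$$\chi(x)=\mathbb E|x\cdot Z|/r+\max_i|x\cdot\mu_i|+1-\|x\|^2 .$$

On $B$, this function satisfies the hypotheses of Lemma 7, and $\|\chi\|_2\le C\sqrt{(\log n)/m}$.

Put $\bar D_i=(1+\|\mu_i\|^2)^{1/2}$. Then $|D_i-\bar D_i|\le|D_i^2-\bar D_i^2|\le2\chi$. Consequently $u_i(x)$ is within $2\chi(x)$ of $(x-\mu_i)/\bar D_i$, and

$$\mathbb E|(u_i(x)-u_i(y))\cdot Z|\le3r(\chi(x)+\chi(y))\qquad(x,y\in B). \tag{9}$$

Evaluate the following quantity at $\nu^0$:

$$G=\sum_{j:\,\sigma(j)\ne\tau(j)}\big(\|u_{j\sigma(j)}-u_{j\tau(j)}\|+6\chi(\nu_j)\big).$$

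It is bounded away from zero on $\mathcal K$. We claim that, for small $r$, the run succeeds if $\Gamma(\nu^0)\ge8rG$.

Relabel so that $\sigma=\mathrm{id}$. Consider a point $\nu=\nu^0+O(r)$ with $\Gamma(\nu)>7rG$, and an optimal coupling at $\nu$. From (4) and $F\le c_\sigma$ we get $\sum_\pi\lambda_\pi(c_\pi-c_\sigma)\le4nr$. Permutations other than $\sigma,\tau$ thus have total weight $O(\sqrt r)$. The event $I\notin\{J,\tau(J)\}$ therefore contributes $O(r^{3/2})$ to the last term of (4).

For $i=\tau(j)\ne j$, the event $\{J=j,I=i\}$ contributes at most

$$r\|u_{ji}-u_{jj}\|+\mathbb E|(u_{ji}-u_{ii})\cdot Z|$$

in absolute value. Evaluating this at $\nu^0$ instead changes it by $O(r^2)$. By (9), $\lambda_\tau\Gamma(\nu)\le rG+O(r^{3/2})$, and so $\lambda_\tau\le1/4$.

The smooth function $\nu'\mapsto n\mathbb E\|\nu'_J+Z'-X\|$ touches $F$ from above at $\nu$. Its gradient is $\sum_\pi\lambda_\pi\nabla c_\pi+O(r)$, and it equals $\nabla F(\nu)$ whenever the latter exists. Taking limits and convex combinations, every $g\in\partial F(\nu)$ has the form

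$$g=(1-\lambda)\nabla c_\sigma+\lambda\nabla c_\tau+O(\sqrt r),\qquad0\le\lambda\le1/4 .$$

The two gradients have equal norms, so

$$-g\cdot\nabla\Gamma=(1/2-\lambda)\|\nabla\Gamma\|^2+O(\sqrt r).$$

Each step therefore increases $\Gamma$ by at least $\kappa\eta_t$, where $\kappa>0$ depends only on $\mathcal K$ and the means. When $\sum_t\eta_t$ first exceeds $6nr/\kappa$, the centers have moved by only $O(r)$, and $\Gamma>6nr$. The other permutations are still at least $\sqrt r$ more expensive than $\sigma$. Lemma 6 now proves the claim.

**Step 3: the remaining near-ties.** Take sequences of radii $r\to0$ and distributions $p$ realizing the upper limit in (3). By Arzelà–Ascoli, we may assume that $\chi$ converges uniformly. The limit obeys the same bounds, and from now on $\chi$ and $G$ denote the limits.

For a fixed ordered pair $\sigma,\tau$, let $T_{\sigma\tau}\subset\mathcal K$ be the set on which both are optimal. Using $\Gamma$ as a local coordinate, the remaining failures contribute to $\limsup\mathrm{Fail}/r$ at most

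$$\frac C{|B|^n}\sum_{\sigma\ne\tau}\int_{T_{\sigma\tau}}\frac G{\|\nabla\Gamma\|}\,d\mathcal H^{mn-1}.$$

In the $j$-th term of $G$, integrate first over $\nu_j$. By the coarea formula, the measure $d\mathcal H^{mn-1}/\|\nabla\Gamma\|$ becomes $d\mathcal H^{m-1}/\|\nabla_j\Gamma\|$ on each slice. The slice lies in the wall $\Sigma_{\sigma(j)\tau(j)}$ for the weights of Lemma 9, and $\|\nabla_j\Gamma\|=\vartheta$ there. Triple ties are null by Step 1, so almost every point is counted at most twice. By Lemma 7, the sum is at most

$$Cn\sup_w\int_\Sigma\Big(1+\frac\chi\vartheta\Big)dA\le\frac C\delta\big(n\sqrt{m\log n}+n^2\log n\big).$$

Add the term $C'\varepsilon$ from Step 1 and let $\varepsilon\to0$. □

### A.3 Proof of Theorem 3

We may assume $20r\le\delta$, since otherwise the bound is trivial. By Lemma 9, we may assume that $\nu^0$ has margin $10r$ at the identity. Write $d_j=D_j(\nu_j)$, $d=\max_jd_j$, $\kappa=s/(10R)$ and $\pi_0=2e^{-r^2/(2s^2)}$. For large $C_0$,

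$$8n^2\pi_0\le\frac1{100(LR)^2}\le\frac{\kappa^2}{Ls}\le\kappa\le\frac1{10},\qquad\mathbb E(|e\cdot Z|-r)_+\le s\pi_0 . \tag{10}$$

**Step 1: from values to gradients.** Suppose that $F\ge\sum_jd_j-\Delta$ near $\nu$, where $\Delta$ is continuous. We claim that every $g\in\partial F(\nu)$ satisfies

$$u_{jj}\cdot g_j\ge1-\Delta/\ell-L\ell/2\qquad(0<\ell\le d_j). \tag{11}$$

It suffices to treat points where $F$ is differentiable. Take an optimal dual function $f$ and let $\psi(x)=\mathbb Ef(x+Z)$. Then $\psi$ is 1-Lipschitz, and $\nabla\psi(x)=\int\nabla f(y)p(y-x)\,dy$ is $L$-Lipschitz.

The function $\sum_j(\psi(\nu_j)-\psi(\mu_j))$ touches $F$ from below, so $g_j=\nabla\psi(\nu_j)$. Each summand is at most $d_j$, and hence each is at least $d_j-\Delta$. It follows that $\psi(\nu_j)-\psi(\nu_j-\ell u_{jj})\ge\ell-\Delta$. Taylor's inequality gives (11).

Moreover, if $u_{jj}\cdot g_j\ge1-\kappa$ and $d_j\ge2\eta$, then a step of size $\eta$ leaves distance at most

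$$\big((d_j-\eta)^2+2\kappa\eta d_j\big)^{1/2}\le d_j-(1-2\kappa)\eta. \tag{12}$$

**Step 2: approaching the means.** Suppose that $\nu$ has margin $4r$. In (4), the margin pays for up to $2r$ of each of the two terms in the bracket. Bounding the excess over all pairs of labels by (10) gives

$$F\ge\sum_jd_j-4n^2s\pi_0\ge\sum_jd_j-\kappa^2/(2L).$$

By (11), $u_{jj}\cdot g_j\ge1-\kappa$ whenever $d_j\ge\kappa/L$. Since $\kappa/L\le r$, (12) applies whenever $d_j\ge2r$.

Until center $j$ comes within $2r$ of its mean, its detour is therefore at most $2\kappa\cdot2R/(1-2\kappa)\le r$. Afterwards it stays within $3r$ of its mean, so its detour is at most $6r$. By (5) and induction, margin $4r$ holds forever. Eventually $d\le3r$.

**Step 3: final accuracy.** Suppose $d<4r$. On the ordinary Voronoi cell of $\mu_j$, let $f(x)$ be $u_{jj}\cdot(x-\mu_j)$, truncated in absolute value at the distance from $x$ to the boundary of the cell. This defines a 1-Lipschitz function on $\mathbb R^m$.

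Except with probability $n\pi_0$, the projections of $Z$ on $u_{jj}$ and on the directions from $\mu_j$ to the other means are all at most $r$ in absolute value. Since $\delta\ge20r$, the truncation is then inactive at $\mu_j+Z$ and $\nu_j+Z$, and $f(\nu_j+Z)-f(\mu_j+Z)=d_j$. This difference is always at least $-d_j$. Hence $F\ge\sum_jd_j-2n^2\pi_0d$.

It follows that $u_{jj}\cdot g_j\ge1-\kappa$ whenever $d_j\ge d/2>0$. Indeed, Step 2 covers $d_j\ge\kappa/L$, and otherwise we apply (11) with $\ell=d_j$.

If $d\ge4\eta_t$, these centers satisfy (12), and the others end the step within $d/2+\eta_t\le d-\eta_t$ of their means. Thus $d$ decreases by at least $\eta_t/2$. Once $\eta_t\le\epsilon$, the distance $d$ eventually falls below $4\epsilon$ and never again exceeds $5\epsilon$. □

### A.4 Proof of Theorem 4

**Step 1: the mixture.** Let $\varepsilon\le1/10$ be a small absolute constant, fixed in Step 4, and let $M=16/\varepsilon$. Put $\mu_i=ie_1$ and choose

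$$(R,\beta)=\begin{cases}(Mn,\ \varepsilon)&\text{if }\sqrt m\ge Mn\quad\text{(Case I)},\\ (Mn^2,\ \varepsilon/\sqrt m)&\text{otherwise}\quad\text{(Case II)}.\end{cases}$$

In both cases $n/R\le1/M$ and $n^2/(R\sqrt m)\le1/M$. Let $b=r(\beta e_1+e_2)$, and let $p_r$ be uniform on the two balls of radius $r^3$ about $\pm b/2$. Then $P$ and $Q_\nu$ each consist of $2n$ small balls, whose centers we call *atoms*.

It suffices to bound from below the lower limit of the trapping probability divided by $r$, along any sequence $r\to0$ with any $r^2$-admissible schedules. Fix such a sequence.

**Step 2: a family of ties.** Write $z=(z_1,z_\perp)$, $\varrho_z=\|z_\perp\|$ and $\omega_z=z_2/\varrho_z$. The sets

$$\Omega_\pm=\Big\{z_\perp:\ 1-\frac1m\le\frac{\varrho_z}R\le1-\frac1{2m},\quad\frac1{4\sqrt m}\le\pm\omega_z\le\frac1{2\sqrt m}\Big\}$$

each fill at least a fraction $c$ of $B_R^{m-1}$. Single out two centers $x,y$. Require $x_\perp\in\Omega_+$ and $|x_1|\le R/(M\sqrt m)$, which has probability at least $c/M$.

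Put $k_t(z)=(z_1-t)/\varrho_z$. Call another center $z$ *clear* if $|k_t(z)-k_t(x)|>2n/(mR)$ for all $t\in[1,n]$. Given $z_\perp$, the values of $z_1$ that are not clear lie in an interval of length $n|1-\varrho_z/\varrho_x|+4n/m$. The average of $R-\varrho_z$ over $B_R^{m-1}$ is $R/m$, so the average of this length is at most $7n/m$. All $n-2$ other centers are therefore clear with probability at least $1-7n^2/(R\sqrt m)\ge1/2$.

Assume that they are clear, and let $i-1$ of them have $k_t(z)<k_t(x)$ on $[1,n]$. For $l<l'$,

$$D_l(z)-D_{l'}(z)=\int_l^{l'}\frac{k_t(z)}{\sqrt{1+k_t(z)^2}}\,dt. \tag{13}$$

Let $h=D_i-D_{i+1}$. By (13), $|h(x)|\le3/M$. For each $y_\perp\in\Omega_-$, the function $y_1\mapsto h(y)$ increases from $-1$ to $1$, with derivative in $(0,3/(2R)]$. Choose $y_1$ so that $h(y)=h(x)$.

By (13), $k_t(x)=k_t(y)$ for some $t\in[i,i+1]$. This gives

$$|x_1-y_1|\le\frac{2R}{Mm},\qquad|k_t(x)-k_t(y)|\le\frac{2n}{mR}\quad(1\le t\le n). \tag{14}$$

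In particular, $y$ lies in the interior of $B_R^m$, and each other center compares with $y$ as it does with $x$.

If $k_t(z)<k_t(z')$ on $[1,n]$, then (13) and an exchange show that every optimal matching assigns $z$ to the left of $z'$. Every optimal matching therefore sends $\{x,y\}$ to $\{\mu_i,\mu_{i+1}\}$. After discarding a null set of positions of the other centers, we may assume the following:

- There are exactly two optimal permutations $\sigma,\tau$, and they differ by swapping $x$ and $y$.
- No other center has a displacement from its matched mean parallel to $b$.
- No other center lands exactly on its mean when moving straight toward it under one of our schedules.

Fix this tie, and allow the initial $y_1$ to be shifted by $O(r)$. Below, $O(\cdot)$, $o(\cdot)$ and $c'>0$ may depend on the tie, $m$ and $n$, but are uniform over iterations.

**Step 3: a candidate trajectory.** Move the origin to the midpoint of $\mu_i$ and $\mu_{i+1}$. Put $q=(e_1-b)/2$, $\ell=2\|q\|=1+O(r)$, and

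$$D_\pm(z)=\|z\mp q\|,\qquad S=D_-+D_+,\qquad H=D_--D_+ .$$

With $x'=x-b/2$ and $y'=y+b/2$, consider gradient descent on

$$\widetilde F=\tfrac12S(x')+\tfrac12S(y')+\sum_{\text{other }j}D_{\sigma(j)}(\nu_j). \tag{15}$$

We will show that, for a suitable shift, $F=\widetilde F$ near every iterate.

Let $z$ be $x'$ or $y'$, and put $v=1-\ell/S$. While $|H|\le4/M$, we have $D_\pm\ge1/3$, so $S$ and $H$ have bounded Hessians near $z$. Also

$$\nabla S\cdot\nabla H=0,\qquad\|\nabla S\|^2=4\,\frac{S^2-\ell^2}{S^2-H^2}\asymp v .$$

A step thus lowers $S$ by at least $\eta_t\|\nabla S\|^2/4$ and changes $H$ by at most $C\eta_t^2\|\nabla S\|^2$. Since $S\le5R$, the total variation of $H$ is $O(r^2)$, and $|H|\le4/M$ persists. Hence $S$ decreases to $\ell$, and $z$ converges to a point of $[-q,q]$ within $1/10$ of the origin.

Each step replaces $z$ by a convex combination of $z$, $q$ and $-q$. So $z$ stays in the triangle spanned by its initial position and $\pm q$.

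**Step 4: four slopes.** Let $\phi_\pm$ be the angle between $z\mp q$ and $q$. Since $z\cdot q=SH/4$, we have $\cos\phi_\pm=(SH\mp\ell^2)/(\ell(S\mp H))$. Consequently

$$1\pm\cos\phi_\pm=\frac{v(\ell\pm H)}{\ell\mp(1-v)H},\qquad\sin^2\phi_\pm\asymp v, \tag{16}$$

$$\cos\phi_--\cos\phi_+=\frac{S(\ell^2-H^2)}{2\ell D_+D_-},\qquad|\sin\phi_--\sin\phi_+|\le\frac{S|H|}{2D_+D_-}. \tag{17}$$

Define $\xi_\pm=b\cdot\nabla D_\pm(x')$ and $\zeta_\pm=b\cdot\nabla D_\pm(y')$. Because $x'$ stays in a fixed half-plane bounded by the line through $\pm q$,

$$\xi_\pm/r=\beta'\cos\phi_\pm+\omega_x'\sin\phi_\pm .$$

Here $\beta'=\beta+O(r)$ and $\omega_x'=\omega_x+O(r)$ are constant in time, and $\omega_x$ is the initial value. The same formula holds for $\zeta_\pm$, with $y$ in place of $x$.

We have $|\omega_x'H|,|\omega_y'H|\le\beta/4$ and $D_+D_-\le S^2/4$. Thus (17) gives

$$\xi_--\xi_+\ge r\beta/S(x'),\qquad\zeta_--\zeta_+\ge r\beta/S(y'). \tag{18}$$

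Let $v_x,v_y$ be the values of $v$ at $x',y'$, and let $\bar v$ be the larger. We claim that

$$\beta|v_x-v_y|\le\big(C\varepsilon/\sqrt m+o(1)\big)\sqrt{\bar v}, \tag{19}$$

with $C$ independent of $\varepsilon$. In Case II, this follows from $|v_x-v_y|\le\bar v\le1$.

In Case I, regard $S(x')$ and $S(y')$ as functions of the elapsed time $\sum_t\eta_t$. By Step 3, they are Euler approximations, with vanishing error as $r\to0$, of two solutions of

$$\dot S=-2(S^2-1)/(S^2-h_0^2),$$

where $h_0$ is the common value of $h$ at the tie. The convergence is uniform for all time, because the approximations decrease and stay above $\ell$, while the solutions tend to $1$.

By (14), the initial values of the two solutions differ by at most $2R/m\le2/\sqrt m$, and both exceed $2$. One solution is therefore a time shift of the other by at most $C/\sqrt m$. Their speeds are of order $v$, so $|v_x-v_y|\le C\bar v/\sqrt m+o(1)$. Combining this with $|v_x-v_y|\le\bar v$ and $\min(a,\bar v)\le\sqrt{a\bar v}$ proves (19).

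Put $\Gamma=H(y')-H(x')$, which is $O(r)$. By (16), corresponding cosines at $x'$ and $y'$ differ by at most $C|v_x-v_y|+O(r)\bar v$. The numbers $\omega_x'$ and $-\omega_y'$ are both at least $1/(5\sqrt m)$, so the sine terms contribute at least $c\sqrt{\bar v/m}$ to $(\xi_\pm-\zeta_\pm)/r$. Fix $\varepsilon$ small enough. Then (19) yields

$$\xi_\pm-\zeta_\pm\ge cr\sqrt{\bar v/m}. \tag{20}$$

Adding (18) and (20) gives

$$\xi_--\zeta_+\ge rW,\qquad W=\begin{cases}c/n&\text{in Case I},\\ c/\sqrt m&\text{in Case II}.\end{cases} \tag{21}$$

In Case I we used $S\le5Mn$. In Case II we used that either $S(x')\le2\ell$ or $v_x\ge1/2$.

**Step 5: the split is optimal.** Choose the shift of $y_1$ so that initially $rW/2\le\Gamma\le rW$. By the derivative bound in Step 2, such shifts include an interval of length at least $RrW/4$ within $O(r)$ of the tie. By Step 3, $\Gamma$ subsequently changes by only $O(r^2)$.

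Match the four atoms of $x,y$ to those of $\mu_i,\mu_{i+1}$ by

$$x'+b\mapsto q+b,\qquad x'\mapsto-q,\qquad y'\mapsto q,\qquad y'-b\mapsto-q-b .$$

Match all other modes by translation. The total cost is $2\widetilde F$. We show that every other matching of atoms costs at least $c'r^2$ more.

*Competitors within the block.* Call the coefficient of $b$ in an atom its offset. By convexity, an edge from $x'+kb$ to $\pm q+k'b$ has length at least

$$D_\pm(x')+(k-k')\xi_\pm .$$

The same holds for $y'$ with $\zeta_\pm$. Equality holds on our four edges. If $k\ne k'$, the inequality has slack at least $c'r^2$, since $|\xi_\pm|,|\zeta_\pm|\le\|b\|/2$. There are three cases.

- Both atoms of $x$ go to $\mu_{i+1}$. The linear lower bound exceeds our cost by $\Gamma\ge rW/3$.
- Both go to $\mu_i$. The excess is $2(\xi_--\zeta_+)-\Gamma\ge rW/3$, by (21).
- One goes to each. The matching is then determined by four independent binary choices, one at each of $x,y,\mu_{i+1},\mu_i$. Reversing our choices adds, respectively, $\xi_--\xi_+$, $\zeta_--\zeta_+$, $\xi_+-\zeta_+$ and $\xi_--\zeta_-$ to the lower bound. These are nonnegative by (18) and (20). Every such competitor also has an edge with unequal offsets, so its excess is at least $c'r^2$.

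*Competitors within another mode.* Let $d$ be the displacement of another center from its mean. It stays on a fixed line, and the component $b^\perp$ of $b$ orthogonal to that line has norm at least $c'r$. Crossing the two atoms costs

$$\|d+b\|+\|d-b\|\ge2\sqrt{\|d\|^2+\|b^\perp\|^2}\ge2\|d\|+c'r^2 .$$

*All remaining competitors.* For $\pi\notin\{\sigma,\tau\}$, the quantity $c_\pi-(c_\sigma+c_\tau)/2$ is positive at the tie. We claim that it falls by at most $O(r)$ along the trajectory. For the terms belonging to the other centers, this follows from (5).

The center $x$ stays within $O(r)$ of the triangle with vertices $x^0,\mu_i,\mu_{i+1}$, and $h(x)$ changes by $O(r)$. If $z$ is in that triangle and $k>i+1$, the segment $[z,\mu_k]$ meets the side $[x^0,\mu_{i+1}]$ at a point $z^*$. Two triangle inequalities give

$$(D_k-D_{i+1})(z)\ge(D_k-D_{i+1})(z^*)\ge(D_k-D_{i+1})(x^0).$$

The case $k<i$ and the center $y$ are symmetric, so the claim follows.

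A matching of atoms defines a 2-regular bipartite multigraph between centers and means. This splits into two permutations $\pi,\pi'$, and the matching costs $c_\pi+c_{\pi'}+O(r)$. If either permutation is outside $\{\sigma,\tau\}$, the excess is at least $c'$. Otherwise the matching is covered by the preceding cases.

For small $r$, our matching of $2n$ atoms therefore has margin $4r^3$. Lemma 6, applied to the $2n$ small balls, gives $F=\widetilde F$ near every iterate. By induction, gradient descent on $F$ follows the candidate trajectory.

The same margin estimates hold when $x,y$ are at their limits and the other centers are at their means. That point minimizes (15), with value $\ell$. It is thus a local minimum of $W_1$, with value $\ell/n$.

**Step 6: the probability.** For almost every choice of $x$, $y_\perp\in\Omega_-$ and clear other centers, an interval of $y_1$ of length $RrW/4$ is trapped once $r$ is small. By Fatou's lemma, the lower limit of this pair's trapping probability, divided by $r$, is at least

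$$c\,\frac{|B_R^{m-1}|}{|B_R^m|}\,RW\ge c\sqrt m\,W .$$

The events for different unordered pairs are disjoint, since exactly those two centers end far from the means. Summing over pairs gives $cn^2\sqrt m\,W$. This is $cn\sqrt m$ in Case I and $cn^2$ in Case II. In both cases it is at least a constant multiple of $n^2+n\sqrt m$. □
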